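# A Short Proof of the Exact Asymptotics of Minimax Bahadur Risk in Lipschitz Regression with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G08; Secondary 62G20, 62C20.

*Key words and phrases.* Lipschitz regression, Bahadur risk, monotone likelihood ratio, log-concavity.

*Abbreviated title.* A Short Proof for Minimax Bahadur Risk.

**Abstract**

We give a short proof of the Korostelev–Spokoiny formula for the limiting minimax Bahadur risk of estimating a Lipschitz regression at a point, under an equidistant design. The errors are i.i.d. with a known, positive, log-concave density, which need not be smooth. The proof works at each fixed $n$ and gives a remainder $O(n^{-1}\log n)$.

## 1 Introduction

Suppose that we observe

$$Y_{in}=f(i/n)+\xi_{in},\qquad i\in\mathbb Z,$$

where the errors $\xi_{in}$ are independent with a known common density $p$. The unknown $f$ lies in the class $\Sigma(L)$ of functions on $\mathbb R$ with $|f(t)-f(t')|\le L|t-t'|$. For fixed $L,c>0$, the minimax Bahadur risk of estimating $f(0)$ is

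$$\beta_n(c)=\frac1n\log R_n,\qquad R_n=\inf_{\hat f_n}\sup_{f\in\Sigma(L)}P_f\big(|\hat f_n-f(0)|>c\big),$$

with the infimum taken over all estimators.

**Assumption 1.** *The function $H=-\log p$ is finite and convex on $\mathbb R$.*

For $\theta\in\mathbb R$ and $0\le s\le1$, write

$$G(\theta,s)=\log\int p^s(x-\theta)\,p^{1-s}(x+\theta)\,dx,\qquad S(\theta)=\min_{0\le s\le1}G(\theta,s),$$

$$J(s)=\frac2L\int_0^cG(\theta,s)\,d\theta,\qquad J_*=\min_{0\le s\le1}J(s).$$

We prove that, under Assumption 1,

$$\beta_n(c)=\min_{0\le s\le1}\frac2L\int_0^cG(\theta,s)\,d\theta+O\Big(\frac{\log n}{n}\Big),\qquad n\to\infty. \tag{1}$$

The relation $\beta_n(c)\to J_*$ is the main result of Korostelev and Spokoiny (1995). They assume in addition that $H$ is strictly convex and continuously differentiable, with $H'/H\to0$ at infinity.

**Example 1.** For $N(0,\sigma^2)$ errors, $G(\theta,s)=-2s(1-s)\theta^2/\sigma^2$ and $J_*=-c^3/(3L\sigma^2)$. This case is due to Korostelev (1996). Assumption 1 also admits Laplace errors, for which $H$ is neither differentiable nor strictly convex.

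Korostelev and Spokoiny obtain the upper bound from an *interval-median* estimator, built from the likelihood over all Lipschitz functions. Its analysis takes an exponential localization bound, an exponential bound on the modulus of continuity of the likelihood, a finite net, and a large deviation estimate at each point of the net. Their lower bound rests on a change of measure and a law of large numbers for a triangular array. For related work, see Korostelev and Leonov (1996) on Lipschitz and Hölder classes, and Puhalskii and Spokoiny (1998) for a general theory based on a large deviation principle for experiments.

Our proof replaces these steps by two observations. First, the Lipschitz condition gives coordinatewise inequalities for the data, and the likelihood ratio of two tent functions is monotone in each coordinate. One likelihood ratio therefore handles all of $\Sigma(L)$ at once. Second, for log-concave densities, Chernoff's bound can be reversed by drawing a supporting line to a concave function of one variable.

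The tents and the two-point reduction are those of Korostelev and Spokoiny. Our estimating equation is the Pitman equation for a location parameter, recalled in their introduction, with the constant shift $c$ replaced by a tent. The idea of inverting a monotone test between a least favourable pair is due to Huber (1968), who used it for robust estimation of location.

Beyond elementary analysis, we use only the classical fact that marginals preserve log-concavity.

**Prékopa's theorem** (Prékopa, 1973). *If $F:\mathbb R\times\mathbb R^d\to(0,\infty)$ is log-concave and $\int F(u,y)\,dy$ is finite for every $u$, then this integral is a log-concave function of $u$.*

Section 2 contains the lower bound and Section 3 the upper bound. Subsection 3.1, which is not needed for (1), recovers the efficiency of the original interval-median estimator for strictly convex $H$. A lemma on Riemann sums is proved in Section 4.

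## 2 Lower Bounds

We begin with a converse to the bound $\int\min(q_+,q_-)\le\int q_+^sq_-^{1-s}$ of Chernoff (1952).

**Proposition 1.** *Let $q_+,q_-$ be positive log-concave probability densities on $\mathbb R^d$, and let $\rho=\int\min(q_+,q_-)$. Then, for some $s\in(0,1)$,*

$$\int q_+^s\,q_-^{1-s}\le\rho\Big(1+\log\frac1\rho\Big).$$

**Proof.** If $\rho=1$, the densities coincide and both sides equal $1$. Let $\rho<1$, and put

$$\varphi(u)=\int\min\big(e^uq_+(y),\,q_-(y)\big)\,dy\le\min(e^u,1).$$

The integrand is log-concave in $(u,y)$, so $\log\varphi$ is concave by Prékopa's theorem. Let $s$ be the slope of a supporting line at $0$, so that

$$\varphi(u)\le\rho\,e^{su},\qquad u\in\mathbb R.$$

By monotone convergence, $\varphi(u)\to1$ as $u\to+\infty$, and $e^{-u}\varphi(u)\to1$ as $u\to-\infty$. Since $\rho<1$, this forces $0<s<1$.

For $a,b>0$, splitting the integral at $u=\log(b/a)$ shows that

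$$a^sb^{1-s}=s(1-s)\int_{\mathbb R}\min(e^ua,b)\,e^{-su}\,du. \tag{2}$$

Apply this to $a=q_+(y)$, $b=q_-(y)$, integrate in $y$, and use the bounds on $\varphi$:

$$\begin{aligned}
\int q_+^sq_-^{1-s}&=s(1-s)\int_{\mathbb R}\varphi(u)e^{-su}\,du\\
&\le s(1-s)\Big[\int_{-\infty}^0\min\big(\rho,e^{(1-s)u}\big)\,du+\int_0^\infty\min\big(\rho,e^{-su}\big)\,du\Big]\\
&=\int_0^\infty\min(\rho,e^{-t})\,dt=\rho\Big(1+\log\frac1\rho\Big).\qquad\blacksquare
\end{aligned}$$

**Remark.** Identity (2) is the classical representation of Hellinger integrals through Bayes risks (see Liese and Vajda, 2006). I have not seen Proposition 1 itself elsewhere. The converses of Shannon, Gallager and Berlekamp (1967) and of Zhou and Li (2019) need no log-concavity, but involve moments of the log-likelihood ratio under a tilted law. That of Kazemi, Pensia and Jog (2025) involves the square of the Hellinger integral, and so does not give the exact exponent.

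We return to regression. Let $N=\lfloor cn/L\rfloor$ and $g_i=c-L|i|/n\ge0$ for $|i|\le N$. Unmarked sums and products run over $|i|\le N$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^{2N+1}$. Put

$$q_\pm(y)=\prod p(y_i\mp g_i),\qquad \rho_n=\int\min(q_+,q_-),$$

$$K_n(s)=\log\int q_+^sq_-^{1-s}=\sum G(g_i,s).$$

Under Assumption 1 the densities $q_\pm$ are positive, continuous and log-concave. The quantity $K_n(s)/n$ is a Riemann sum for $J(s)$, and its error is bounded as follows.

**Lemma 1.** *Under Assumption 1, $G(\cdot,s)$ is nonincreasing on $[0,\infty)$ and vanishes at $0$, the function $J$ attains its minimum at a point of $(0,1)$, and*

$$|K_n(s)-nJ(s)|\le|S(c)|\qquad\text{for all } n\ge1,\ 0\le s\le1.$$

**Theorem 1.** *Let Assumption 1 hold, and put $D_n=-nJ_*+|S(c)|$. For every $n\ge1$,*

$$R_n\ge\frac{\rho_n}2\ge\frac{e^{-D_n}}{4(1+D_n)}.$$

**Proof.** Take $0<\varepsilon<L(N+1)/n-c$, and consider the tents

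$$f_\pm(t)=\pm\max(c+\varepsilon-L|t|,\,0).$$

They belong to $\Sigma(L)$. At $t=i/n$ they equal $\pm(g_i+\varepsilon)$ if $|i|\le N$, and vanish otherwise. The observations with $|i|>N$ are independent of the others and have the same law under both tents. Conditioning on them, we get for any estimator

$$\begin{aligned}
2\sup_{f\in\Sigma(L)}P_f\big(|\hat f_n-f(0)|>c\big)&\ge P_{f_+}(\hat f_n\le0)+P_{f_-}(\hat f_n>0)\\
&\ge\int\min\big(q_+(y-\varepsilon\mathbf 1),\,q_-(y+\varepsilon\mathbf 1)\big)\,dy.
\end{aligned}$$

Let $\varepsilon\downarrow0$. Fatou's lemma gives $2R_n\ge\rho_n$.

By Proposition 1 and Lemma 1, the number $x=\log(1/\rho_n)$ satisfies $x\le D_n+\log(1+x)$. Since $\log(1+x)\le(1+x)/2$, we have $1+x\le2(1+D_n)$. Hence $x\le D_n+\log\big(2(1+D_n)\big)$, which is the second inequality. $\blacksquare$

## 3 Efficient Estimator

Let $Y,\xi,g$ be the vectors with coordinates $Y_{in},\xi_{in},g_i$, $|i|\le N$, and let

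$$\Lambda(y)=\log\frac{q_+(y)}{q_-(y)}=\sum\big[H(y_i+g_i)-H(y_i-g_i)\big].$$

As $H$ is convex and $g_i\ge0$, the function $\Lambda$ is continuous and nondecreasing in each coordinate. Define the estimator $\tilde f_n$ as the smallest root $a$ of

$$\Lambda(Y-a\mathbf 1)=0.$$

This root exists. Indeed, $H$ is convex and $e^{-H}$ is integrable, so $H$ is strictly decreasing near $-\infty$ and strictly increasing near $+\infty$. Since $g_0>0$, the continuous nonincreasing function $a\mapsto\Lambda(Y-a\mathbf 1)$ is positive near $-\infty$ and negative near $+\infty$. It also follows that

$$\tilde f_n>a\iff\Lambda(Y-a\mathbf 1)>0. \tag{3}$$

**Theorem 2.** *Under Assumption 1, for every $n\ge1$ and every $f\in\Sigma(L)$,*

$$P_f\big(|\tilde f_n-f(0)|>c\big)\le\rho_n\le\exp\big(nJ_*+|S(c)|\big).$$

**Proof.** The Lipschitz condition gives $|f(i/n)-f(0)|\le c-g_i$. Thus, coordinatewise,

$$Y-(f(0)+c)\mathbf 1\le\xi-g,\qquad Y-(f(0)-c)\mathbf 1\ge\xi+g.$$

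The vector $\xi\pm g$ has density $q_\pm$. By (3) and the monotonicity of $\Lambda$,

$$P_f\big(\tilde f_n>f(0)+c\big)\le P\big(\Lambda(\xi-g)>0\big)=\int_{\{q_+>q_-\}}q_-,$$

$$P_f\big(\tilde f_n<f(0)-c\big)\le P\big(\Lambda(\xi+g)\le0\big)=\int_{\{q_+\le q_-\}}q_+.$$

The two integrals add up to $\rho_n$. Finally, $\min(q_+,q_-)\le q_+^sq_-^{1-s}$ gives $\rho_n\le e^{K_n(s)}$ for every $s\in[0,1]$. Apply Lemma 1 at a minimizer of $J$. $\blacksquare$

Taking logarithms in Theorems 1 and 2 proves (1). The theorems also show that, for each $n$, the maximal error probability of $\tilde f_n$ is at most twice the minimax one.

**Remark.** In the Gaussian case, $\tilde f_n=\sum g_iY_{in}/\sum g_i$ is the familiar triangular kernel estimator, and $\rho_n=2\Phi(-\|g\|_2/\sigma)$, where $\Phi$ is the standard normal distribution function. Hence $\log R_n=nJ_*-\frac12\log n+O(1)$, so the order of the remainder in (1) cannot be improved in general.

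### 3.1 The interval-median estimator

Korostelev and Spokoiny state their upper bound for a particular estimator. For completeness we prove that statement too. We keep their idea of a finite net, but need neither of their two lemmas nor their condition on $H'$.

Let $H$ be strictly convex, and define the profile likelihood

$$M(a)=\max\Big\{\prod p(Y_{in}-\vartheta_i):\ \vartheta_0=a,\ \ |\vartheta_i-\vartheta_j|\le L|i-j|/n\ \text{ for }|i|,|j|\le N\Big\}.$$

The function $-\log M$ is an attained partial minimum of a strictly convex function over a convex set, so it is strictly convex. It tends to infinity with $|a|$, being at least $H(Y_{0n}-a)+2N\min H$. Exactly one of its sublevel sets is therefore an interval of length $2c$. The interval-median estimator $f_n^*$ is the midpoint of this interval. Equivalently, it is the zero of the strictly decreasing function $a\mapsto\log M(a+c)-\log M(a-c)$.

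**Theorem 3.** *If $H$ is finite and strictly convex, then*

$$\limsup_{n\to\infty}\ \sup_{f\in\Sigma(L)}\frac1n\log P_f\big(|f_n^*-f(0)|>c\big)\le J_*.$$

**Proof.** Fix $\delta>0$ and a minimizer $s\in(0,1)$ of $J$. Let $W$ be the set of $L$-Lipschitz functions $w$ on $[-c/L,c/L]$ with $w(0)=c$. Write $w_i=w(i/n)$, and note that $w_i\ge g_i$. By the Arzelà–Ascoli theorem, $W$ has a finite $\delta$-net $V\subset W$ in the uniform norm, independent of $n$ and $f$. Put $p_\delta(x)=\max_{|t|\le2\delta}p(x+t)$. Since $p$ is unimodal,

$$\eta:=\int(p_\delta-p)=4\delta\max p.$$

If $f_n^*>f(0)+c$, then $M(f(0)+2c)>M(f(0))\ge\prod p(\xi_{in})$. Let $\vartheta$ attain $M(f(0)+2c)$. By linear interpolation, with constant extension at the ends, $\vartheta_i-f(i/n)=2w_i$ for some $w\in W$. Hence, for some $v\in V$,

$$\prod\frac{p_\delta(\xi_{in}-2v_i)}{p(\xi_{in})}\ge1. \tag{4}$$

Using $p_\delta^s\le p^s+(p_\delta-p)^s$ and Hölder's inequality, we bound the $s$-th moment of the $i$-th factor:

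$$\int p_\delta^s(x-2v_i)\,p^{1-s}(x)\,dx\le e^{G(v_i,s)}+\eta^s\le e^{G(g_i,s)}\big(1+\eta^se^{|S(c)|}\big).$$

The last step uses $G(v_i,s)\le G(g_i,s)$ and $G(g_i,s)\ge G(c,s)\ge S(c)$, both from Lemma 1. Markov's inequality for (4), summed over $V$, now gives

$$P_f\big(f_n^*>f(0)+c\big)\le|V|\exp\Big(K_n(s)+(2N+1)\,\eta^se^{|S(c)|}\Big).$$

Likewise, $f_n^*<f(0)-c$ implies $M(f(0)-2c)>M(f(0))$, and hence (4) with $+2v_i$ in place of $-2v_i$. This time take moments of order $1-s$. Since $\int p^{1-s}(x+2v_i)\,p^s(x)\,dx=e^{G(v_i,s)}$, the same bound holds with $\eta^{1-s}$ in place of $\eta^s$.

By Lemma 1, the upper limit in the theorem is at most $J_*+(2c/L)(\eta^s+\eta^{1-s})e^{|S(c)|}$. Let $\delta\downarrow0$. $\blacksquare$

## 4 Proof of Lemma 1

Positivity of $p$ and Hölder's inequality give $-\infty<G(\theta,s)\le0=G(0,s)$. By Prékopa's theorem, $G(\cdot,s)$ is concave. Being maximal at $0$, it is nonincreasing on $[0,\infty)$.

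By dominated convergence, $G(\theta,\cdot)$ is continuous. So is $J$, because $S(c)\le G(\theta,s)\le0$ for $0\le\theta\le c$. As $J\le0=J(0)=J(1)$, it has a minimizer in $(0,1)$.

The function $h(t)=-G\big(\max(c-L|t|,0),s\big)$ is even, nonnegative and nonincreasing in $|t|$. Thus $A=\sum_{i\ge1}h(i/n)$ satisfies

$$A\le n\int_0^\infty h(t)\,dt\le A+h(0).$$

Since $-K_n(s)=2A+h(0)$ and $-J(s)=2\int_0^\infty h(t)\,dt$, we conclude that $|K_n(s)-nJ(s)|\le h(0)\le|S(c)|$. $\blacksquare$

## References

[1] Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

[2] Huber, P.J. (1968) Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10** 269–278.

[3] Kazemi, H., Pensia, A. and Jog, V. (2025) The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686.

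[4] Korostelev, A.P. (1996) A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

[5] Korostelev, A.P. and Leonov, S.L. (1996) Minimax Bahadur efficiency for small confidence levels. *Problems Inform. Transmission* **32** 303–313.

[6] Korostelev, A.P. and Spokoiny, V.G. (1995) Exact asymptotics of minimax Bahadur risk in Lipschitz regression. Preprint, August 31, 1995.

[7] Liese, F. and Vajda, I. (2006) On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* **52** 4394–4412.

[8] Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[9] Puhalskii, A. and Spokoiny, V. (1998) On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

[10] Shannon, C.E., Gallager, R.G. and Berlekamp, E.R. (1967) Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control* **10** 65–103.

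[11] Zhou, Z. and Li, P. (2019) Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.
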